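# Input Constraints in Data-Driven Min–Max MPC with Dictionary Feedback: A Tight Lower Bound for Convex Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In data-driven min–max model predictive control (MPC) of linear systems, an input constraint costs one linear matrix inequality. Wei et al. recently treated nonlinear systems using feedback $u=KZ(x)$, where $Z$ is a dictionary of basis functions, and left input constraints open. We determine how well convex programs can handle them, for norm-bounded nonlinearities, noisy offline data and undisturbed online dynamics. Consider the states that have a quadratic certificate with decay margin $1/\kappa$. We show that $r$ semidefinite programs (SDPs) cover these states if the input bound is inflated by $\cosh((\log\kappa+4)/(2r))=O(\kappa^{1/(2r)})$. Conversely, on some plants with $O(r\kappa)$ states and accurate data, any $r$ convex programs require an inflation of this order. The lower bound allows programs of any size and any method of certification, provided that the gain $K$ is safe for all signals obeying the norm bound. For designs based on invariant ellipsoids, $r+2$ states suffice. Finally, the obstruction lies in the form of the feedback: with a gain scheduled on the measured nonlinearity, one SDP covers all these states without inflation.

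## 1 Introduction

Data-driven min–max MPC minimizes, at every sampling instant, a bound on the worst-case cost over all models consistent with recorded data [2]. It follows the model-based scheme of [3] in searching for a gain and an invariant ellipsoid by an SDP. For linear feedback, the condition that the input be admissible on the ellipsoid is exactly a linear matrix inequality (LMI) [3, 4].

Wei et al. [1] extended this approach to vector fields spanned by a known dictionary $Z(x)$ whose nonlinear entries obey a quadratic constraint. As in [5], their feedback $u=KZ(x)$ can cancel nonlinear terms. Their scheme enforces state constraints only. Remark 6 of [1] reports that the linear argument for input constraints does not carry over and poses the extension as a problem. Remark 9 of [1] asks about reducing conservatism through more general feedback laws.

Related work provides sufficient conditions. Constrained LMI-based MPC for Lur'e systems with linear feedback is studied in [6], and data-driven min–max MPC with integral quadratic constraints in [7]. The closest feedback structure is that of Castelan et al. [8], who give model-based LMIs for saturated feedback of both the state and a cone-bounded nonlinearity. We know of no earlier bound on the conservatism that input constraints force on such designs, and no lower bound that applies to every convex formulation.

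In this paper, we show that the difficulty observed in [1] is intrinsic. A small but persistent nonlinear signal may have to be cancelled, while a large but brief one must be left alone to avoid saturation. A state that produces both signals defeats every fixed gain. The contributions are as follows.

- **c1)** We construct $r$ SDPs that cover all certificates of margin $1/\kappa$, with input inflation $\cosh((\log\kappa+4)/(2r))$ and no increase of the cost bound (Theorem 1).
- **c2)** We prove that this inflation is worst-case optimal, up to an absolute constant, among all families of $r$ convex programs returning a robustly safe law $u=KZ(x)$ (Theorem 2). For ellipsoidal designs and large $\kappa$, the number of programs needed for inflation $1+\delta\le2$ has order $(\log\kappa)/\sqrt\delta$, already with three states (Theorem 3).
- **c3)** We give one SDP for a scheduled gain that needs no inflation, and establish closed-loop guarantees for both schemes without online disturbances (Theorems 4 and 5).

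Section 2 formulates the problem. Section 3 proves the upper and lower bounds, and Section 4 treats scheduled feedback. Section 5 gives an example, and Section 6 concludes.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|x\|_P^2=x^\top Px$. We write $\langle X\rangle=\operatorname{diag}(X,0)$, with the size of the zero block given by the context. Vertical stacking is $[X;Y]$, and $*$ is a block fixed by symmetry. Logarithms are natural.

## 2 System Representation

Consider
$$
x_{k+1}=A_sZ(x_k)+B_su_k+d_k,\qquad Z(x)=[x;Q(x)], \tag{1}
$$
where $Q$ is known and $(A_s,B_s)$ is unknown.

**Assumption 1 (Nonlinearities).** A matrix $C\ne0$ is known such that $\|Q(x)\|\le\|Cx\|$ for all $x$.

**Assumption 2 (Disturbances).** Offline, $\|d_k\|\le\varpi$ for a known $\varpi\ge0$. Online, $d_k=0$.

**Remark 1.** The quadratic constraint of [1], with matrices $W,S,G$, takes this form whenever $G\succ0$. Replace $Q(x)$ by $G^{1/2}(Q(x)+G^{-1}S^\top x)$ and set $C^\top C=W+SG^{-1}S^\top$. This is an invertible linear change of dictionary. We do not treat singular $G$.

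Put $M=\operatorname{diag}(-C^\top C,I)$. We call $z=[\xi;q]$ *admissible* if $z^\top Mz\le0$. Since $C\neq0$, the S-lemma [4] applies: a symmetric matrix $Y$ satisfies $z^\top Yz\le0$ for all admissible $z$ if and only if $Y\preceq\sigma M$ for some $\sigma\ge0$.

From the offline trajectory, form
$$
\zeta_k=[\bar x_{k+1};-Z(\bar x_k);-\bar u_k],\qquad
\Pi(\lambda)=\sum_{k=0}^{N-1}\lambda_k\big(\langle\varpi^2I_{n_x}\rangle-\zeta_k\zeta_k^\top\big).
$$
Every data-consistent pair $(A,B)$, including the true one, satisfies $[I\ A\ B]\Pi(\lambda)[I\ A\ B]^\top\succeq0$ for $\lambda\ge0$.

The stage cost is $l(x,u)=\|x\|_E^2+\|u\|_R^2$. The constraints are $\|x\|_{S_x}\le1$ and $\|u\|_{S_u}\le c$, where $c=1$ is the nominal bound. All four weights are positive definite.

A *certificate at $x$ with input bound $c$* consists of $\gamma>0$, $P\succ0$, $K$, $\tau\ge0$ and $\lambda\ge0$ such that
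$$
\|x\|_P^2\le\gamma,\qquad P\succeq\gamma S_x, \tag{2a}
$$
$$
\begin{bmatrix}\langle P^{-1}\rangle-\Pi(\lambda)&[0;I;K]\\ *&\Omega\end{bmatrix}\succeq0,\qquad
\Omega=\langle P-E\rangle-K^\top RK+\tau M, \tag{2b}
$$
$$
\|Kz\|_{S_u}\le c\quad\text{for all admissible }z=[\xi;q]\text{ with }\|\xi\|_P^2\le\gamma. \tag{2c}
$$
Up to Schur complements and scaling, (2a)–(2b) are the conditions of [1, Theorem 1], with the auxiliary variables replaced by their definitions. Condition (2c) is the missing input constraint.

Multiplying (2b) by $\operatorname{diag}([I\ A\ B],I)$ and its transpose gives
$$
(A+BK)^\top P(A+BK)\preceq\Omega \tag{3}
$$
for all consistent $(A,B)$. Hence $\|x\|_P^2$ decreases by at least the stage cost.

A certificate has *margin* $1/\kappa$, where $\kappa\ge1$, if (2b) also holds with $\Omega-\langle P\rangle/\kappa$ in place of $\Omega$. Thus $\kappa$ bounds the certified time constant. Any certificate with $P\preceq\kappa_0E$ yields one of margin $1/(2\kappa_0)$, namely $(2\gamma,2P,K,2\tau,\lambda/2)$.

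Write $A_K=A_s+B_sK$. We use the following sets of states.

- $\mathcal F(c)$ contains the states that have a certificate with input bound $c$. The subset $\mathcal F_\kappa(c)$ requires margin $1/\kappa$.
- $\mathcal T(c)$ contains the states from which some gain $K$ satisfies both constraints along every trajectory $x_{t+1}=A_Kz_t$, $u_t=Kz_t$, with $z_t=[x_t;q_t]$ admissible. No Lyapunov function is required.
- $\mathcal I(c)$ is the union of the origin-centered ellipsoids that are invariant under $x\mapsto A_KZ(x)$ for some $K$, and on which $x$ and $KZ(x)$ satisfy the constraints. This set uses the actual function $Q$.

By (3), $\mathcal F(c)\subseteq\mathcal T(c)\cap\mathcal I(c)$. Both larger sets are defined with full knowledge of $(A_s,B_s)$.

An SDP in which the measured state enters affinely is feasible on a convex set of states, regardless of its size and its decision variables. This leads to the following problem.

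**Problem 1.** Given $r$ and $\kappa$, how large must $c\ge1$ be for $\mathcal F_\kappa(1)$ to be covered by $r$ convex subsets of $\mathcal F(c)$? Does it help to allow subsets of $\mathcal T(c)$ or $\mathcal I(c)$?

## 3 Data-driven Min-max MPC with Input Constraints

### 3.1 A Design with $r$ Semidefinite Programs

Set $h=(\log\kappa+4)/(2r)$ and $j_0=\lceil1/h\rceil\le r$. Define $0=\rho_0<\dots<\rho_r$ by
$$
\sqrt{\rho_j}=j\sinh h\quad(j\le j_0),\qquad \sqrt{\rho_j}=e^h\sqrt{\rho_{j-1}}\quad(j>j_0).
$$
Program $j\in\{1,\dots,r\}$ minimizes $\gamma$ over $\gamma,\nu,\eta>0$, $\beta\ge0$, $\lambda\ge0$, $H\succ0$ and $L$. With $O=\operatorname{diag}(H,\nu I)$, its constraints are
$$
xx^\top\preceq H\preceq S_x^{-1}, \tag{4a}
$$
$$
\begin{bmatrix}\langle H\rangle-\Pi(\lambda)&[0;O;L]\\ *&O-\gamma^{-1}\big(\langle HEH\rangle+L^\top RL\big)-\nu^{-1}\langle HC^\top CH\rangle\end{bmatrix}\succeq0, \tag{4b}
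$$
$$
L^\top S_uL+\eta^{-1}\langle HC^\top CH\rangle\preceq\operatorname{diag}(H,\beta I), \tag{4c}
$$
$$
\beta+\rho_{j-1}\rho_j\eta\le(\rho_{j-1}+\rho_j)\nu. \tag{4d}
$$
For $j=1$, the terms containing $\eta$ are omitted. Schur complements turn (4) into LMIs that are affine in $x$ and the variables. Let $\mathcal X_j$ be the convex set of states at which program $j$ is feasible.

**Theorem 1 (Upper bound).** *Under Assumptions 1 and 2, the following hold.*

*i) Every feasible point of (4) gives a certificate with $P=\gamma H^{-1}$, $K=LO^{-1}$ and input bound $\cosh h$.*

*ii) Every certificate with input bound $1$ and margin $1/\kappa$ gives a feasible point of one of the programs, with the same $\gamma$, $P$ and $K$.*

*In particular,*
$$
\mathcal F_\kappa(1)\subseteq\bigcup_{j=1}^r\mathcal X_j\subseteq\mathcal F(\cosh h),\qquad \cosh h\le e^2\kappa^{1/(2r)}.
$$

**Proof.** We use the usual scaling by the inverse multiplier [3, 4]: $H=\gamma P^{-1}$, $\nu=\gamma/\tau$ and $L=KO$. Then (2a) is equivalent to (4a). A congruence by $\operatorname{diag}(\gamma^{1/2}I,\gamma^{-1/2}O)$ turns (2b) into (4b), with $\gamma\lambda$ in place of $\lambda$. With $\hat\beta=\beta/\nu$ and $\hat\eta=\eta/\nu$, condition (4c) becomes
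$$
\gamma K^\top S_uK\preceq\operatorname{diag}\big(P-\tau\hat\eta^{-1}C^\top C,\ \tau\hat\beta I\big), \tag{5}
$$
where $\hat\eta=\infty$ for $j=1$.

(i) Take $z$ as in (2c), and put $\chi=\tau\|C\xi\|^2/\gamma$. The inequalities $\Omega\succeq0$ and (5) give $\chi\le\min\{1,\hat\eta\}$. Since $\|q\|\le\|C\xi\|$, (5) also gives
$$
\|Kz\|_{S_u}^2\le1+(\hat\beta-\hat\eta^{-1})\chi .
$$
It therefore suffices to bound either $\hat\beta-\hat\eta^{-1}$ or $\hat\beta\hat\eta-1$ by $\sinh^2h$.

For $j=1$, we have $\hat\beta\le\rho_1=\sinh^2h$. For $2\le j\le j_0$, (4d) and the arithmetic–geometric mean inequality give
$$
\hat\beta-\hat\eta^{-1}\le\rho_{j-1}+\rho_j-2\sqrt{\rho_{j-1}\rho_j}=\sinh^2h .
$$
For $j>j_0$, they give
$$
\hat\beta\hat\eta\le\frac{(\rho_{j-1}+\rho_j)^2}{4\rho_{j-1}\rho_j}=\cosh^2h .
$$

(ii) By homogeneity and the S-lemma, (2c) provides $\sigma\ge0$ with
$$
\gamma K^\top S_uK\preceq\langle P\rangle+\sigma M. \tag{6}
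$$
Let $\bar\sigma>0$ be the largest number with $\bar\sigma C^\top C\preceq P$. Then $\sigma\le\bar\sigma$ and $\langle P\rangle+\bar\sigma M\succeq0$. The margin thus allows us to increase $\tau$ by $\bar\sigma/\kappa$ while preserving (2b). After this change, $\tau>0$ and $\rho:=\sigma/\tau\le\kappa$.

The grid reaches $\kappa$. Indeed, $(j_0-1)h<1$ and $j_0(1-e^{-2h})\ge1-e^{-2j_0h}\ge1-e^{-2}$, so
$$
\sqrt{\rho_r}=\tfrac12j_0(1-e^{-2h})\,e^{rh-(j_0-1)h}\ge e^{rh-2}=\sqrt\kappa .
$$
Choose $j$ with $\rho\in[\rho_{j-1},\rho_j]$. Set $\hat\beta=\rho$ and, if $j>1$, $\hat\eta=1/\rho$. Then (6) implies (5). Condition (4d) follows from $(\rho-\rho_{j-1})(\rho-\rho_j)\le0$. ∎

**Remark 2.** To enforce the nominal input bound, use $\cosh^2(h)S_u$ in (4c). The programs then cover $\mathcal F_\kappa(1/\cosh h)$.

### 3.2 Lower Bounds for All Convex Designs

**Theorem 2 (Optimality of the inflation).** *Let $r\ge1$ and $\kappa\ge272^{2r}$. There are a plant with one scalar nonlinearity and $r$ inputs, constraint matrices, and an offline experiment with the following property, for any $E,R\succ0$ and all sufficiently small $\varpi\ge0$. If $r$ convex subsets of $\mathcal T(c)$ cover $\mathcal F_\kappa(1)$, then*
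$$
c\ge\kappa^{1/(2r)}/272 .
$$
*The plant has $2+r\lceil\kappa/4\rceil$ states. With $\mathcal I(c)$ in place of $\mathcal T(c)$, the statement holds for a plant with $r+2$ states.*

For $\kappa<272^{2r}$, the inflation in Theorem 1 is bounded by an absolute constant. Theorems 1 and 2 therefore solve Problem 1 in the worst case, up to an absolute factor, for all $r$ and $\kappa$. The next result covers inflations close to one.

**Theorem 3 (Optimality of the number of programs).** *Fix $c>1$. For all sufficiently large $\kappa$, there are a plant with three states, one input and one scalar nonlinearity, constraint matrices, and an offline experiment with the following property, for any $E,R\succ0$ and all sufficiently small $\varpi\ge0$. Covering $\mathcal F_\kappa(1)$ by convex subsets of $\mathcal I(c)$ requires more than*
$$
\frac{\log\kappa}{24\operatorname{arcosh}c}
$$
*sets.*

By Theorem 1, $\lceil(\log\kappa+4)/(2\operatorname{arcosh}c)\rceil$ SDPs always suffice.

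Both proofs exhibit states whose pairwise midpoints are all infeasible, so that no two belong to the same convex set. This counting device also underlies the midpoint lemma of [9].

We use one family of plants. Let $0<\varepsilon\le1/2$ and $a=\sqrt{1-\varepsilon^2}$. The state is $x=(v,w,y_1,\dots,y_m)$, with $v,w\in\mathbb R$ and $y_j\in\mathbb R^\ell$. The dynamics are
$$
\begin{aligned}
&v^+=0,\qquad w^+=-aw,\qquad y_j^+=aJy_j+e_1\big(Q(x)+b_ju_j\big),\\
&Cx=[v;\varepsilon w],\qquad Q(x)=\|Cx\|.
\end{aligned} \tag{7}
$$
Here $b_j>0$, and $J$ is the shift $Je_i=e_{i+1}$, $Je_\ell=0$. For positive numbers $s,\bar y_1,\dots,\bar y_m$, let
$$
S_x=\operatorname{diag}(s,s,\bar y_1^{-2}I,\dots,\bar y_m^{-2}I).
$$
We write gains as $K=[K_x\ g]$, where $g\in\mathbb R^m$ multiplies $Q(x)$.

The experiment starts at $(1,1,0)$. The signals $p_j=Q(x)+b_ju_j$ can be assigned freely. Keep $p=0$ for three steps. Then, for each $j$, apply a unit pulse in $p_j$ followed by $\ell$ zeros. Without disturbances, the first three samples span the $(v,w,Q)$ coordinates. Afterwards, $(y,p)$ runs through nonzero multiples of all its coordinate vectors. Hence the vectors $[Z(\bar x_k);\bar u_k]$ span the whole space. We use the same input sequence when disturbances are present.

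**Lemma 1 (Feasible states).** *Let $X_v,X_w\ge s$, $g$ and $\tau_0$ satisfy*
$$
(1-\kappa^{-1})X_v>\tau_0,\qquad
\varepsilon^2(X_w-\tau_0)>\frac{X_w}{\kappa},\qquad
\sum_j\frac{(1+b_jg_j)^2}{\bar y_j^2}<\tau_0. \tag{8}
$$
*For all sufficiently small $\varpi$, every state $(v,w,0)$ with $X_vv^2+X_ww^2\le1$ lies in $\mathcal F_\kappa(c)$ whenever*
$$
c\ge\|g\|_{S_u}\max\{X_v^{-1/2},\ \varepsilon X_w^{-1/2}\}.
$$

**Proof.** Take $K=[0\ g]$ and $X=\operatorname{diag}(X_v,X_w,\bar y_1^{-2}I,\dots,\bar y_m^{-2}I)$. The matrix
$$
(1-\kappa^{-1})\langle X\rangle+\tau_0M-A_K^\top XA_K
$$
is diagonal. Its $v$, $w$ and $q$ entries are positive by (8). Its $y_j$ entries are at least $(\varepsilon^2-\kappa^{-1})\bar y_j^{-2}$, which is also positive by (8). For large $\gamma$, the choice $P=\gamma X$, $\tau=\gamma\tau_0$ therefore gives
$$
A_K^\top PA_K\prec\Omega':=\Omega-\langle P\rangle/\kappa .
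$$
Conditions (2a) and (2c) are immediate.

It remains to verify (2b) with $\Omega'$. First let $\varpi=0$. By the spanning property, the vectors orthogonal to all $[\zeta_k;0]$ have the form $[f;A_s^\top f;B_s^\top f;z]$. On them, the quadratic form in (2b) equals
$$
f^\top P^{-1}f+2f^\top A_Kz+z^\top\Omega'z,
$$
which is positive definite. By Finsler's lemma [4], (2b) holds strictly when all $\lambda_k$ equal a large constant. The data depend continuously on the disturbances, so the strict inequality persists for small $\varpi$. ∎

**Lemma 2 (Necessary conditions).** *Let $x=(v,w,0)$ with $v,w>0$.*

*i) If $\ell=\lceil\varepsilon^{-2}\rceil$ and $x\in\mathcal T(c)$, the corresponding gain satisfies*
$$
v\|g\|_{S_u}\le c,\qquad |1+b_jg_j|\le2\bar y_j/w\quad\text{for all }j. \tag{9}
$$

*ii) If $x\in\mathcal I(c)$, there are $\bar v\ge v$ and $\bar w\ge w$ such that the corresponding gain satisfies*
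$$
\bar v\|g\|_{S_u}\le c,\qquad |1+b_jg_j|\le\bar y_j/\bar w,\qquad
v/\bar v\le\varepsilon+\sqrt{1-w^2/\bar w^2}. \tag{10}
$$
*In particular, (9) holds.*

**Proof.** (i) Both $q_0=v$ and $q_0=-v$ are admissible. Thus $\|K_xx\pm gv\|_{S_u}\le c$, which gives the first inequality.

Fix $j$. At time $t$, choose $q_t=\pm\varepsilon a^tw$ with the sign for which
$$
|q_t+b_ju_{j,t}|=|(1+b_jg_j)q_t+b_j(K_xx_t)_j|\ge|1+b_jg_j|\,\varepsilon a^tw .
$$
These values are admissible. After $\ell$ steps, they occupy separate entries of $y_j$, and the state constraint gives
$$
\bar y_j^2\ge\sum_{t=0}^{\ell-1}a^{2(\ell-1-t)}(q_t+b_ju_{j,t})^2
\ge(1+b_jg_j)^2w^2\,\ell\varepsilon^2a^{2(\ell-1)}.
$$
Finally, $\ell\varepsilon^2\ge1$ and $a^{2(\ell-1)}\ge(1-\varepsilon^2)^{1/\varepsilon^2}\ge1/4$.

(ii) Write the ellipsoid as $\{\xi:\|\xi\|_X\le1\}$, with $X\succeq S_x$. Let $\bar v,\bar w$ be the maxima of its first two coordinates. Since $Q$ is even, $KZ(\xi)+KZ(-\xi)=2g\|C\xi\|$. This gives the first inequality.

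Invariance and positive homogeneity give $\|A_Kz\|_X\le\|\xi\|_X$ for $z=Z(\xi)$ and for $z=-Z(-\xi)$. These vectors are $[\xi;\pm\|C\xi\|]$, so convexity extends the inequality to all admissible $z$. By the S-lemma, some $\tau_0\ge0$ satisfies
$$
A_K^\top XA_K\preceq\langle X\rangle+\tau_0M. \tag{11}
$$
Evaluating (11) at $[0;1]$ yields $(1+b_jg_j)^2\le\tau_0\bar y_j^2$. Next, sum (11) along the trajectory with $q=0$ that starts at a point of the ellipsoid with second coordinate $\bar w$. Since $\sum_t\varepsilon^2a^{2t}=1$, we get $\tau_0\bar w^2\le1$. This proves the second inequality.

By (11), the projection of the ellipsoid onto the $(v,w)$ plane is invariant under $\operatorname{diag}(0,-a)$. Its shape matrix is the leading $2\times2$ block of $X^{-1}$, so
$$
\begin{bmatrix}\bar v^2&\omega\bar v\bar w\\ \omega\bar v\bar w&\bar w^2\end{bmatrix}\succeq\operatorname{diag}(0,a^2\bar w^2)
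$$
for some $\omega$. Taking the determinant of the difference gives $|\omega|\le\varepsilon$. Since $(v,w)$ lies in the projection,
$$
(v/\bar v-\omega w/\bar w)^2\le(1-\omega^2)(1-w^2/\bar w^2),
$$
and the third inequality follows. ∎

**Proof of Theorem 2.** Put $\varepsilon=2/\sqrt\kappa$ and $\theta=\varepsilon^{-1/r}/17$. Then $\theta\ge\kappa^{1/(2r)}/34\ge8$. Choose
$$
m=r,\qquad b_j=2\theta^{-j},\qquad \bar y_j=17^j/8,\qquad s=17^{-2r}/2,\qquad S_u=I.
$$
Take $\ell=\lceil\kappa/4\rceil$ for the claim about $\mathcal T(c)$, and $\ell=1$ for the claim about $\mathcal I(c)$. Consider the states
$$
x^{(i)}=(\theta^{-i},17^i,0),\qquad i=0,\dots,r.
$$

*Each state is feasible.* Apply Lemma 1 with
$$
X_v=\theta^{2i}/2,\qquad X_w=17^{-2i}/2,\qquad \tau_0=X_w/2,
$$
and with $g_j=-1/b_j$ for $j\le i$ and $g_j=0$ otherwise. The first two conditions in (8) follow from $X_v\ge X_w$, $\kappa>2$ and $\kappa\varepsilon^2=4$. The third follows from
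$$
\sum_{j>i}\bar y_j^{-2}\le\tfrac{64}{288}\,17^{-2i}<\tfrac14\,17^{-2i}.
$$
Moreover, $\varepsilon17^i\le\theta^{-i}$ and $\|g\|^2\le\theta^{2i}/2$. Hence $x^{(i)}\in\mathcal F_\kappa(1)$.

*Each midpoint needs a large input.* In a cover by $r$ convex sets, some set contains two states $x^{(i)},x^{(j)}$ with $i<j$. It also contains their midpoint, at which $v\ge\theta^{1-j}/2$ and $w\ge17^j/2$. By (9), $|1+b_jg_j|\le1/2$, so $|g_j|\ge\theta^j/4$. Consequently,
$$
c\ge v\|g\|\ge\theta/8\ge\kappa^{1/(2r)}/272. \qquad ∎
$$

**Proof of Theorem 3.** Choose $m=\ell=b_1=\bar y_1=1$, $s=1/4$ and $\varepsilon=\kappa^{-1/3}$. Let $h_0=\operatorname{arcosh}c$. Consider the states
$$
x^{(i)}=\big(\varepsilon/\sqrt{2\mu_i},\ 1+\mu_i,\ 0\big),\qquad \mu_i=\varepsilon^{3/4}e^{4ih_0},
$$
for all integers $i\ge0$ with $\mu_i\le\varepsilon^{1/4}$. There are more than $(\log\kappa)/(24h_0)$ of them. All asymptotics below are as $\kappa\to\infty$, uniformly for $\mu\in[\varepsilon^{3/4},\varepsilon^{1/4}]$.

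*Each state is feasible.* For $x^{(i)}=(v,w,0)$ and $\mu=\mu_i$, take
$$
X_w=\frac1{(1+2\mu)^2},\quad X_v=\frac{1-X_ww^2}{v^2},\quad
\tau_0=(1-2\varepsilon)X_w,\quad g=-\frac{2(\mu+\varepsilon)}{1+2\mu}.
$$
Then $X_v\sim4\mu^2/\varepsilon^2\to\infty$, $\varepsilon^2(X_w-\tau_0)=2X_w/\kappa$ and $(1+g)^2=(1-2\varepsilon)\tau_0$. Thus (8) holds for large $\kappa$. Also,
$$
|g|\max\{X_v^{-1/2},\varepsilon X_w^{-1/2}\}\sim2\mu\cdot\frac{\varepsilon}{2\mu}=\varepsilon .
$$
Let $u_{\max}\sim\varepsilon$ be the largest of these finitely many values, and set $S_u=u_{\max}^{-2}$. By Lemma 1, every $x^{(i)}$ lies in $\mathcal F_\kappa(1)$.

*Each midpoint is infeasible.* Suppose that $(v,w,0)\in\mathcal I(c)$ with $w=1+\mu$, and put $\delta=1-w/\bar w$. From (10),
$$
cu_{\max}\ge\bar v\Big(1-\frac1{\bar w}\Big)
\ge\frac{v(\mu+\delta)}{(1+\mu)(\varepsilon+\sqrt{2\delta})}
\ge\frac{v\sqrt{2\mu}}{(1+\mu)(1+\varepsilon\sqrt{2/\mu})}.
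$$
The last step uses $\mu+\delta\ge\max\{\mu,2\sqrt{\mu\delta}\}$. The final denominator tends to one.

At the midpoint of $x^{(i)}$ and $x^{(i+n)}$, with $n\ge1$, we have
$$
v\sqrt{2\mu}=\varepsilon\cosh(nh_0)\sqrt{\cosh(2nh_0)}\ge c\,\varepsilon\sqrt{\cosh 2h_0}.
$$
Since $u_{\max}\sim\varepsilon$ and $\cosh 2h_0>1$, this is a contradiction for large $\kappa$. Each convex subset of $\mathcal I(c)$ therefore contains at most one $x^{(i)}$. ∎

**Remark 3.** Shrinking the region to be covered does not remove the obstruction. In the proof of Theorem 2, use $x^{(i)}=(\theta^{-i},(17\theta)^i,0)$, $\bar y_j=(17\theta)^j/(8\theta)$ and $\varepsilon=(17\theta^2)^{-r}$, and replace $17$ by $17\theta$ in $X_w$ and $s$. The states remain feasible. A midpoint divided by $c\le\theta$ still forces $|1+b_jg_j|\le1/2$, and hence an input of at least $\theta/(8c)$. Covering $c^{-1}\mathcal F_\kappa(1)$ by $r$ convex subsets of $\mathcal T(1)$ thus requires $c$ to be at least a constant times $\kappa^{1/(4r)}$. We do not claim that this second exponent is sharp.

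## 4 Data-driven Min-max MPC with Scheduled Feedback

The lower bounds concern predictions made with a fixed law $KZ(x)$. We now let the predicted gain depend on the measured nonlinearity. Scheduling on a measured parameter is a classical idea, used in min–max MPC in [10]. We show that one SDP of this kind contains every certificate (2), including for vector nonlinearities and noisy data.

### 4.1 A Single Semidefinite Program

Let $\Delta(x)=Q(x)(Cx)^\top/\|Cx\|^2$, with $\Delta(x)=0$ if $Cx=0$. Then $Q(x)=\Delta(x)Cx$, and $\Delta(x)=\phi\psi^\top$ for some vectors with $\|\phi\|,\|\psi\|\le1$. Consider the feedback
$$
u=L(\Delta(x))H^{-1}x,\qquad L(\Delta)=L_0+\sum_{i,j}\Delta_{ij}L_{ij}. \tag{12}
$$
Define
$$
F^1(\Delta)=\begin{bmatrix}\langle H\rangle-\Pi(\lambda)&[0;H;\Delta CH;L(\Delta)]&0\\ *&H&*\\0&[E^{1/2}H;R^{1/2}L(\Delta)]&\gamma I\end{bmatrix},\qquad
F^2(\Delta)=\begin{bmatrix}H&*\\L(\Delta)&S_u^{-1}\end{bmatrix}.
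$$
Each has the form $F(\Delta)=F_0+\sum\Delta_{ij}F_{ij}$, with coefficients affine in the decision variables. For each of the two matrices, introduce symmetric variables $\Phi,\Psi$ and a block matrix $\Xi=(\Xi_{ij})$, and impose
$$
\begin{bmatrix}I\otimes\Phi&\Xi\\ *&I\otimes\Psi\end{bmatrix}\succeq0,\qquad
\Phi+\Psi\preceq F_0,\qquad \Xi_{ij}+\Xi_{ij}^\top=F_{ij}. \tag{13}
$$
This is a degree-two matrix sum-of-squares condition, in the spirit of [11]. The *scheduled SDP* minimizes $\gamma>0$ subject to $H\succ0$, $\lambda\ge0$, (4a) and the two copies of (13). Its size is polynomial in the dimensions and in $N$, and it does not depend on $\kappa$.

**Theorem 4 (Scheduled feedback needs no inflation).** *Under Assumptions 1 and 2, the following hold.*

*i) For any feasible point, let $P=\gamma H^{-1}$. On the ellipsoid $\|x\|_P^2\le\gamma$, the feedback (12) satisfies $\|u\|_{S_u}\le1$, and $\|x^+\|_P^2\le\|x\|_P^2-l(x,u)$ for every consistent model.*

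*ii) Every certificate with input bound $1$ gives a feasible point with the same $\gamma$ and $P$. Hence the SDP is feasible on the convex hull of $\mathcal F(1)$.*

**Proof.** (i) Apply the congruence $[\phi\otimes I;\psi\otimes I]$ to the first inequality in (13). This gives
$$
0\preceq\|\phi\|^2\Phi+\|\psi\|^2\Psi+\sum_{i,j}\phi_i\psi_jF_{ij}\preceq F(\Delta(x)).
$$
The input bound follows from a Schur complement of $F^2$. For $F^1$, eliminate the last block and argue as in (3). With $L=L(\Delta(x))$ and $Y=A[I;\Delta(x)C]H+BL$, we obtain
$$
Y^\top H^{-1}Y\preceq H-\gamma^{-1}(HEH+L^\top RL).
$$
Evaluating at $H^{-1}x$ proves the decrease.

(ii) Set $H=\gamma P^{-1}$, $T_\Delta=[I;\Delta C]$ and $L(\Delta)=KT_\Delta H$, and replace $\lambda$ by $\gamma\lambda$. If $\|\Delta\|\le1$, then $T_\Delta^\top MT_\Delta\preceq0$. A congruence of (2b) by $\operatorname{diag}(\gamma^{1/2}I,\gamma^{-1/2}T_\Delta H)$ therefore gives $F^1(\Delta)\succeq0$. Likewise, (2c) gives $F^2(\Delta)\succeq0$.

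For this choice, each matrix has the form $F_0+U\Delta V+V^\top\Delta^\top U^\top$, where $V\ne0$ is $CH$ padded with zero columns. If $U=0$, take $\Phi=\Psi=0$ and $\Xi=0$. Otherwise we use the nonstrict Petersen lemma [12]. It states that, for $U,V\ne0$, positive semidefiniteness for all $\|\Delta\|\le1$ implies
$$
F_0\succeq\sigma UU^\top+\sigma^{-1}V^\top V\quad\text{for some }\sigma>0.
$$
Let $U_i$ and $V_j$ be the columns of $U$ and $V^\top$. Choose $\Phi=\sigma^{-1}V^\top V$, $\Psi=\sigma UU^\top$ and $\Xi_{ij}=V_jU_i^\top$. The last two conditions in (13) hold. The quadratic form of the first, at the block vector $[(f_i)_i;(f'_j)_j]$, equals
$$
\sum_{i,j}\big(\sigma^{-1/2}V_j^\top f_i+\sigma^{1/2}U_i^\top f'_j\big)^2\ge0 .
$$
The last assertion follows because the feasible states of the SDP form a convex set. ∎

**Remark 4.** Take $r=1$ in Theorem 2. At the midpoint of $x^{(0)}$ and $x^{(1)}$, the scheduled SDP is feasible with input bound $1$. Its guarantee holds for all admissible signals, since the proof uses only $\|q\|\le\|Cx\|$. Every fixed gain with the same robustness needs an input bound of at least $\sqrt\kappa/272$. Under input constraints, the benefit of more general feedback asked about in [1, Remark 9] is therefore unbounded.

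### 4.2 Closed-loop Guarantees

Fix one of the two schemes: the programs (4), tightened as in Remark 2, or the scheduled SDP.

> **Algorithm 1: Input-constrained data-driven min–max MPC.**
> 1. Measure $x_k$. If $x_k=0$, apply $u=0$ from then on.
> 2. Select a feasible point at $x_k$ and put $P_k=\gamma_kH_k^{-1}$. For $k\ge1$, require $\gamma_k\le\min\{\|x_k\|_{P_{k-1}}^2,\|x_k\|_{P_0}^2\}$.
> 3. Apply the corresponding feedback, increase $k$, and return to step 1.

The proof below shows that any minimizer meets the requirement in step 2. In the first scheme, the minimum is taken over all $r$ programs.

**Theorem 5.** *Let Assumptions 1 and 2 hold, and let the chosen scheme be feasible at $x_0$. Then i) step 2 can always be carried out; ii) $\|x_k\|_{S_x}\le1$ and $\|u_k\|_{S_u}\le1$ for all $k$; and iii) $x_k\to0$ exponentially, with total cost at most $\gamma_0$.*

**Proof.** The argument is the standard one of [2, 3].

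(i) *Recursive feasibility.* Multiplying all decision variables by a number in $(0,1]$ preserves $P$, the feedback, and every constraint except $xx^\top\preceq H$. By (3) or Theorem 4,
$$
\|x_{k+1}\|_{P_k}^2\le\gamma_k-l(x_k,u_k). \tag{14}
$$
The current solution can thus be rescaled to a feasible point at $x_{k+1}\ne0$ with value $\|x_{k+1}\|_{P_k}^2$. If $\|x_{k+1}\|_{P_0}^2$ is smaller, then it is at most $\gamma_k\le\gamma_0$, and we rescale the initial solution instead.

(ii) *Constraint satisfaction.* This follows from (4a) and part i) of Theorem 1 or 4.

(iii) *Exponential convergence.* By (14), $\gamma_{k+1}\le\gamma_k-l(x_k,u_k)$. Summing gives the cost bound. Choose $\kappa_0>1$ with $P_0\preceq\kappa_0E$. For $k\ge1$, step 2 and (14) give $\gamma_k/\kappa_0\le\|x_k\|_E^2\le\gamma_k$. Hence $\gamma_{k+1}\le(1-1/\kappa_0)\gamma_k$. ∎

## 5 Numerical Example

All numbers in this section follow from the formulas above. We take $\kappa=1.4\times10^6$. By the observation in Section 2, this covers certificates with $P\preceq7\times10^4I$ and $E=0.1I$, the values used in the robust simulations of [1].

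Consider (7) with three states, $\varepsilon=10^{-3}$, $b_1=\bar y_1=1$, $s=1/16$ and the constraint $|u|\le0.004$. For sufficiently accurate data, Lemma 1 certifies two states:

- $(0.9,0,0)$, using $(X_v,X_w,\tau_0,g)=(1/0.81,\ 4,\ 1.1,\ 0)$;
- $(0,4,0)$, using $(X_v,X_w,\tau_0,g)=(62500,\ 1/16,\ 1/64,\ -1)$.

At their midpoint $(0.45,2,0)$, (10) forces $|g|\ge1/2$ and an input bound of at least $0.225$. Every invariant-ellipsoid design with $u=KZ(x)$ thus needs more than 56 times the available input there. The scheduled SDP is feasible at that state with the original bound.

For any plant satisfying Assumptions 1 and 2, Theorem 1 gives the following inflations at this value of $\kappa$, rounded up.

| Number of SDPs $r$ | 1 | 2 | 4 | 8 | 16 | 32 |
|---|---|---|---|---|---|---|
| $\cosh h$ | 4372 | 46.8 | 4.89 | 1.72 | 1.17 | 1.05 |

## 6 Conclusions

We determined the price of adding input constraints to dictionary-based min–max MPC with norm-bounded nonlinearities. For robustly safe feedback $u=KZ(x)$ and certificates of margin $1/\kappa$, the best worst-case input inflation achievable with $r$ convex programs has order $\kappa^{1/(2r)}$. In particular, no fixed number of SDPs gives a uniformly bounded loss. Scheduling the gain on the measured nonlinearity removes this loss with one SDP. Closed-loop guarantees under online disturbances, and the smallest state dimension for which the lower bound on $\mathcal T(c)$ holds, remain to be studied.
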